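\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\begin{center}
\LARGE \textbf{A SHARP GROWTH THRESHOLD FOR THE STAR DISCREPANCY OF RANDOMLY DILATED INTEGER SEQUENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. L\"obbe showed that for a uniformly distributed $\alpha\in[0,1)^d$, $d\geq 2$, the first $N$ points $\langle 2^{n-1}\alpha\rangle$ have star discrepancy $O(\sqrt{d\log d/N})$ with high probability. We ask how slowly an increasing sequence of integers $a_n$ can grow if the points $\langle a_n\alpha\rangle$ are to have expected star discrepancy $O(\sqrt{d/N})$ uniformly in $N$ and $d$. We prove that, up to a power of $n$, the answer is
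\[
\exp\left(\frac{(\log n-\log\log n)^2}{8\log\pi}\right).
\]
The sequences attaining this rate come from a random construction. The main step is to show that for $k=O(\log d)$ the first $\binom dk$ points of a random Kronecker sequence have expected star discrepancy of exact order $\pi^{-k}$.
\end{abstract}

\section{Introduction}

For points $x_1,\ldots,x_N\in[0,1)^d$ the \textit{star discrepancy} is
\[
D_N^*=D_N^*(x_1,\ldots,x_N)=\sup_{B\in\mathcal B^*}\left|\frac1N\sum_{n=1}^N\mathbf 1_B(x_n)-\lambda(B)\right|.
\]
Here $\lambda$ is Lebesgue measure and $\mathcal B^*$ consists of the boxes $\prod_{i=1}^d[0,y_i)$ with $0\le y_i\le1$. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} showed that independent uniform points satisfy
\begin{equation}\label{MC}
\E D_N^*\le C\sqrt{d/N}\qquad\text{for all }N,d\ge1 .
\end{equation}
Hence $O(d\varepsilon^{-2})$ points suffice for star discrepancy $\varepsilon$. For such points and $N\geq d$ the order in (\ref{MC}) is correct (Doerr \cite{D14}). No bound that is polynomial in $d$ and $\varepsilon^{-1}$ can have a smaller power of $d$ (see \cite{HNWW01,H04}) or of $\varepsilon^{-1}$ (Dick \cite{D26}).

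Several authors have obtained similar bounds with less randomness, for instance Dick and Pillichshammer \cite{DP25} with shifted polynomial lattices and Suzuki \cite{S26} with bounded independence. L\"obbe \cite{L14} used a single uniform point $\alpha\in[0,1)^d$ and its multiples
\begin{equation}\label{points}
x_n=\langle a_n\alpha\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the coordinatewise fractional part. For $a_n=2^{n-1}$ and $d\geq2$ he proved (\ref{MC}) up to a factor $\sqrt{\log d}$, together with a tail estimate. A digital analogue is due to Neum\"uller and Pillichshammer \cite{NP16}.

L\"obbe's motivation was the number of random digits. The first $N$ points (\ref{points}) are determined modulo one to accuracy $2^{-p}$ by about $d(p+\log_2a_N)$ binary digits of $\alpha$. This raises the question of how small $a_N$ can be. In dimension one rapid growth is not needed: Fukuyama \cite{F10} proved a law of the iterated logarithm for the discrepancy for randomly constructed sequences with bounded gaps. We show that uniformity in the dimension does force a definite rate of growth, and we determine this rate.

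The closest earlier estimate is that of Dick and Pillichshammer \cite{DP26}. They showed that Korobov's $p$-sets reach star discrepancy $\varepsilon$ with $(ed)^{O(1+\log(1/\varepsilon))}$ points. Following Even, Goldreich, Luby, Nisan and Veli\v ckovi\'c \cite{EGLNV98}, they pass from $k$-dimensional projections to the whole cube by truncated inclusion--exclusion, with an error of order $e^{-k/c_0}$, where $c_0=3.59\ldots$. For our question the base of the exponential has to be exact, so we need a different argument.

From now on $\alpha$ is uniform on $[0,1)^d$, the symbol $D_N^*$ refers to the points (\ref{points}), and logarithms are natural. A strictly increasing sequence $(a_n)_{n\geq1}$ of positive integers is said to be of \textit{Monte Carlo type} if (\ref{MC}) holds with a constant $C$ that depends only on the sequence. Put
\[
\Gamma(n)=\exp\left(\frac{(\log n-\log\log n)^2}{8\log\pi}\right),\qquad n\ge3 .
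\]
The main theorem reads as follows.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] For every $c>0$ there is a sequence of Monte Carlo type with $a_n\le n^{-c}\Gamma(n)$ for all large $n$.
\item[(ii)] For every sequence of Monte Carlo type there is a $c>0$ such that $a_n\ge n^{-c}\Gamma(n)$ for all large $n$.
\end{enumerate}
\end{theorem}

Thus one fixed sequence gives the bound (\ref{MC}) in every dimension with $O(d(p+\log^2N))$ random digits. The proof of (ii) also shows that allowing L\"obbe's factor $\sqrt{\log d}$ does not lower the constant $1/(8\log\pi)$. The sequence in (i) is not explicit, and (ii) concerns a random $\alpha$, not the best one. Both parts are derived from the next theorem.

\begin{theorem}\label{kron}
For every $A\ge1$ there is a constant $C_A$ such that the following holds for all integers $d\ge2$ and $1\le k\le\min(d,A\log d)$.
\begin{enumerate}
\item[(i)] If $a_1,\ldots,a_N$ are consecutive positive integers and $N\ge\binom dk$, then $\E D_N^*\le C_A\pi^{-k}$.
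\item[(ii)] If $a_1,\ldots,a_N$ are distinct positive integers not exceeding $\binom dk$ and $N\ge\pi^{2k}\sqrt d$, then $D_N^*\ge C_A^{-1}\pi^{-k}$ with probability at least $1-C_Ad^{-1/5}$.
\end{enumerate}
\end{theorem}

For large $d$ both parts apply to the Kronecker sequence $a_n=n$ with $N=\binom dk$. Its expected star discrepancy therefore has exact order $\pi^{-k}$. The number $\pi$ enters because $1/\pi$ is the largest possible modulus of a non-constant Fourier coefficient of an interval.

\section{Preliminaries}

We identify $[0,1)$ with $\T=\mathbb R/\Z$ and write $\|\xi\|$ for the distance from $\xi$ to $\Z$. If $h^{(1)},\ldots,h^{(b)}\in\Z^d$ are linearly independent, then the variables $h^{(j)}\cdot\alpha$ are independent and uniform on $\T$, as one sees by integrating characters. We also use repeatedly that
\begin{equation}\label{binom}
\binom d{j}\ge\sqrt d\binom d{j-1}\qquad\text{for }1\le j\le\sqrt d/2 .
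\end{equation}
The first lemma is a multivariate form of the classical variance estimate by greatest common divisors, see \cite{G49}.

\begin{lemma}\label{var}
Let $F:\T^s\to\mathbb R$ be bounded and measurable, with total variation at most $4$ in each variable when the others are fixed. Let $\Omega$ be a set of $M$ positive integers, let $v:\Omega\to[-1,1]$, and let $u$ be uniform on $\T^s$. Then
\[
\E\left|\frac1M\sum_{a\in\Omega}v(a)\left(F(au)-\int F\right)\right|^2\le\frac{16s^2(2+\log M)^2}{M}.
\]
\end{lemma}

\textit{Proof.} For $q\ge1$ let $F_q(z)$ be the average of $F(z+j/q)$ over $j\in\{0,\ldots,q-1\}^s$. Replacing sums by integrals one variable at a time gives $|F_q-\int F|\le4s/q$. By Parseval's identity, $\sum_{h\ne0}|\widehat F(qh)|^2\le16s^2/q^2$. If $a/a'=p/q$ in lowest terms, the Cauchy--Schwarz inequality now gives
\[
\left|\operatorname{Cov}(F(au),F(a'u))\right|=\Big|\sum_{h\ne0}\widehat F(qh)\overline{\widehat F(ph)}\Big|\le\frac{16s^2}{pq}.
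\]
For fixed $a$, different $a'$ give different pairs $(p,q)$. The pairs with $p,q\le M$ contribute at most $(1+\log M)^2$ to $\sum_{a'}1/(pq)$, and the others contribute at most $1$. Summing over $a$ proves the lemma. \hfill$\square$

\medskip
Call a sequence of sets \textit{fresh} if each of them has an element that lies in none of the earlier ones. The next bound is known, see Frankl and Pach \cite{FP84}. We include the short proof.

\begin{lemma}\label{fresh}
A finite family of $r$-element sets that contains no fresh sequence of length greater than $\ell$ has at most $\binom{r+\ell}r$ members.
\end{lemma}

\textit{Proof.} This is clear if $r=0$, if $\ell=0$, or if the family is empty. Otherwise let $i$ be an element of some member. Deleting $i$ from the members that contain it gives a family with parameters $r-1$ and $\ell$. The members that avoid $i$ form a family with parameters $r$ and $\ell-1$, because a member containing $i$ can be appended to any fresh sequence of them. Induction and Pascal's rule finish the proof. \hfill$\square$

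\medskip
The class $\mathcal B^*$ has Vapnik--\v Cervonenkis dimension $d$. Symmetrization and the entropy bound for such classes therefore give the following standard inequality.

\begin{lemma}[{\cite[Lemma 2.3.6, Corollary 2.2.8, Theorem 2.6.4]{VW96}}]\label{VC}
There is an absolute constant $C$ such that independent, not necessarily identically distributed points $X_1,\ldots,X_N\in[0,1)^d$ satisfy
\[
\E\sup_{B\in\mathcal B^*}\left|\frac1N\sum_{n=1}^N\big(\mathbf 1_B(X_n)-\Prob(X_n\in B)\big)\right|\le C\sqrt{d/N}.
\]
\end{lemma}

\begin{lemma}[Bounded differences, \cite{M89}]\label{McD}
Let $\Phi$ be a function of $N$ independent random variables that changes by at most $1/N$ when one of them is changed. Then $\Prob(\Phi>\E\Phi+t)\le\exp(-2Nt^2)$ for $t>0$.
\end{lemma}

\section{Proof of Theorem \ref{kron}}

In this section all constants depend only on $A$. We write $\mu(F)=N^{-1}\sum_{n=1}^NF(x_n)$. Note that $e^{O(k)}=d^{O(1)}$.

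\subsection*{The upper bound}

Since $D_N^*\le1$, we may assume that $k$ is larger than any given constant. Then $d\ge e^{k/A}$ is large as well, and
\[
N\ge(d/k)^k\ge d^{k/2}.
\]
In particular every fixed positive power of $1/N$ is at most $4^{-k}/d$. We shall define four events (E1)--(E4), each of which fails with probability at most $4^{-k}$. It suffices to show that $D_N^*=O(\pi^{-k})$ on their intersection.

\medskip
\textit{Step 1: Smoothing.} Let $G=4^kd$. Let $\mathcal F$ be the set of convolutions of $\frac G2\mathbf 1_{[-1/G,1/G]}$ with the indicator of an arc whose endpoints lie in $G^{-1}\Z$, the empty and the full arc included. Then $|\mathcal F|\le G^2$. Every $f\in\mathcal F$ is continuous, takes values in $[0,1]$, has variation at most $2$, and satisfies $|\widehat f(m)|\le\omega(m)$, where
\[
\omega(0)=1,\qquad\omega(m)=\frac1{\pi|m|}\min\left(1,\frac G{|m|}\right)\quad(m\ne0).
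\]
For each $y\in[0,1]$ there are $f^-\le\mathbf 1_{[0,y)}\le f^+$ in $\mathcal F$ whose integrals are within $3/G$ of $y$.

Given functions $f_i\in\mathcal F$ and sets $I,T$ of coordinates, put
\[
t_i=1-\int f_i,\qquad g_i=f_i-\int f_i,\qquad f_I(z)=\prod_{i\in I}f_i(z_i),\qquad g_T(z)=\prod_{i\in T}g_i(z_i).
\]
Then $|g_i|\le1$ and $\int|g_i|\le2t_i$. Call $F=f_{\{1,\ldots,d\}}$ \textit{admissible} if $\sum_it_i\le2k$.

A box of volume at least $\pi^{-k}$ has $\sum_i(1-y_i)\le k\log\pi$. Its indicator thus lies between two admissible functions whose integrals are within $3d/G=3\cdot4^{-k}$ of its volume. Every smaller box is contained in a box of volume exactly $\pi^{-k}$; this reduction is also used in \cite{DP26}. It follows that
\begin{equation}\label{reduce}
D_N^*\le\max_{F\text{ admissible}}\Big|\mu(F)-\int F\Big|+4\pi^{-k}.
\end{equation}

\textit{Step 2: A stopped expansion.} Set
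\[
Q=dG^2\le d^{7A},\qquad r=\left\lfloor\frac k{280A}\right\rfloor,\qquad K=\lceil11\cdot5^{300A}\rceil,\qquad\eta=N^{-1/10}.
\]
There are at most $Q^m$ ways to choose $m$ coordinates and a function from $\mathcal F$ for each of them. Moreover
\begin{equation}\label{Qr}
Q^r\le d^{k/40}\le N^{1/20}.
\end{equation}

Let $F$ be admissible. List the coordinates as $i_1,\ldots,i_d$ with $t_{i_1}\ge\cdots\ge t_{i_d}$, so that $t_{i_m}\le2k/m$. Put $I_m=\{i_1,\ldots,i_m\}$ and $H=I_{Kk}$. Substitute $f_i=(1-t_i)+g_i$ for $i=i_d,i_{d-1},\ldots,i_{Kk+1}$ in turn, and stop expanding a term as soon as it contains $r$ factors $g_i$. This gives $F=F'+F''$ with
\[
F'=\sum_{T\cap H=\emptyset,\ |T|<r}c_Tf_Hg_T,\qquad F''=\sum_{m=Kk}^{d-1}\ \sum_{T\in\mathcal T_m}c_Tf_{I_m}g_T .
\]
Here $0\le c_T\le1$, and $\mathcal T_m$ consists of the $r$-element subsets of $\{i_{m+1},\ldots,i_d\}$ that contain $i_{m+1}$. Clearly $\int F''=0$, and so $\int F'=\int F$.

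\medskip
\textit{Step 3: The term $F''$.} The idea is that each new set in a fresh sequence brings an unused coordinate of $\alpha$, so that only few terms of $F''$ can have a noticeable average.

By Chebyshev's inequality, an average as in Lemma \ref{var} with $M=N$ and $s\le r$ exceeds $\eta$ in modulus with probability at most
\begin{equation}\label{cheb}
16r^2(2+\log N)^2N^{-4/5}\le N^{-3/4}.
\end{equation}
By (\ref{Qr}) the following event therefore fails with probability at most $N^{-1/2}$.
\begin{enumerate}
\item[(E1)] For all $T$ with $|T|=r$ and all $(f_i)_{i\in T}$ we have $\mu(|g_T|)\le\eta+\prod_{i\in T}2t_i$.
\end{enumerate}
Given $I$ and $(f_i)_{i\in I}$, call an $r$-element set $T$ disjoint from $I$ \textit{bad} if $|\mu(f_Ig_T)|>\eta$ for some choice of $(f_i)_{i\in T}$.
\begin{enumerate}
\item[(E2)] For all non-empty $I$ and all $(f_i)_{i\in I}$ there is no fresh sequence of $\lceil|I|/r\rceil$ bad sets.
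\end{enumerate}
To estimate its probability, let $m\geq1$ and $\ell=\lceil m/r\rceil$. Fix a set $I$ of size $m$, a fresh sequence $T_1,\ldots,T_\ell$ of $r$-element sets disjoint from $I$, and functions for $I$ and for each $T_j$ separately. By (\ref{Qr}) there are at most $Q^{m+r\ell}\le N^{\ell/10}$ such choices.

Let $i\in T_j$ lie in no earlier set, and condition on all coordinates of $\alpha$ except $\alpha_i$. This determines $\mu(f_Ig_{T_{j'}})$ for all $j'<j$. On the other hand,
\[
\mu(f_Ig_{T_j})=\frac1N\sum_{n=1}^Nv(a_n)g_i(a_n\alpha_i)
\]
with fixed weights $|v(a_n)|\le1$, and (\ref{cheb}) applies to this average. By induction on $j$, all $\ell$ averages exceed $\eta$ in modulus with probability at most $N^{-3\ell/4}$. Summing over the choices and over $m$ shows that (E2) fails with probability at most $dN^{-1/2}$.

Assume (E1) and (E2), and take $I=I_m$. Delete the common element $i_{m+1}$ from the bad sets in $\mathcal T_m$ and apply Lemma \ref{fresh}. The number of these sets is at most
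\[
\binom{r-1+\lfloor m/r\rfloor}{r-1}\le\left(e+\frac{em}{r(r-1)}\right)^{r-1}.
\]
By (E1), each of them satisfies
\[
|\mu(f_{I_m}g_T)|\le\mu(|g_T|)\le\eta+2t_{i_{m+1}}(4k/m)^{r-1}.
\]
Every other $T\in\mathcal T_m$ satisfies $|\mu(f_{I_m}g_T)|\le\eta$. Since $m\geq Kk$ and $\sum_i2t_i\le4k$, we obtain for large $k$
\begin{equation}\label{rem}
\begin{aligned}
|\mu(F'')|&\le d^r\eta+4k\left(\frac{4e}K+\frac{4ek}{r(r-1)}\right)^{r-1}\\
&\le N^{-1/20}+4k(11/K)^{k/(300A)}\le N^{-1/20}+4k5^{-k}=O(4^{-k}).
\end{aligned}
\end{equation}

\textit{Step 4: The term $F'$ outside a subspace.} Put
\[
w(h)=\prod_i\omega(h_i),\qquad\sigma(\xi)=\frac1N\sum_{n=1}^Ne^{2\pi\mathrm ia_n\xi}.
\]
Let $\Lambda_H$ be the set of non-zero $h\in\Z^d$ with fewer than $r$ non-zero entries outside $H$. Each frequency occurs in at most one term of $F'$, and the Fourier series converges absolutely. Hence
\begin{equation}\label{fourier}
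\Big|\mu(F')-\int F'\Big|\le\sum_{h\in\Lambda_H}w(h)|\sigma(h\cdot\alpha)|.
\end{equation}
The right-hand side depends on $F$ only through $H$. Since $Z=\sum_m\omega(m)=O(\log d)$, we have
\[
\sum_{h\in\Lambda_H}w(h)\le Z^{Kk}(dZ)^r\le N^{1/10}.
\]
Let $b=10K$. The third event is the following.
\begin{enumerate}
\item[(E3)] For every set $H$ of $Kk$ coordinates there is a subspace $U\subset\mathbb R^d$ of dimension less than $b$ with $\sum_{h\in\Lambda_H\setminus U}w(h)|\sigma(h\cdot\alpha)|\le\eta$.
\end{enumerate}
Let $Y_H$ be the sum of $\prod_{j=1}^bw(h^{(j)})|\sigma(h^{(j)}\cdot\alpha)|$ over all linearly independent $b$-tuples from $\Lambda_H$. The factors of each product are independent, and $\int|\sigma|\le N^{-1/2}$ by Parseval's identity. Thus $\E Y_H\le N^{-2b/5}$. If there is no suitable $U$ for $H$, then summing successively over $h^{(b)},\ldots,h^{(1)}$ gives $Y_H\ge\eta^b$. By Markov's inequality this has probability at most $N^{-3K}$. There are at most $d^{Kk}\le N^{2K}$ sets $H$, so (E3) fails with probability at most $N^{-K}$.

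\medskip
\textit{Step 5: The term $F'$ inside the subspace.} Let $U$ be as in (E3). Its vectors are determined by some fixed set of fewer than $b$ coordinates. Also $\omega\le1$ and $\sum_m\omega(m)^{2/3}=O(G^{1/3})$. Therefore
\[
\sum_{h\in U\cap\Z^d}w(h)^{2/3}\le G^b.
\]
Put $L=G^{3b+3}$. Call a non-zero $h\in U\cap\Z^d$ \textit{resonant} if $w(h)\ge1/L$ and $|\sigma(h\cdot\alpha)|\ge1/L$. Every other non-zero $h\in U\cap\Z^d$ has $w(h)|\sigma(h\cdot\alpha)|\le L^{-1/3}w(h)^{2/3}$. Together these other vectors contribute at most $1/G$ to (\ref{fourier}).

Since the $a_n$ are consecutive, $|\sigma(\xi)|\le1/(2N\|\xi\|)$. Every resonant vector thus satisfies
\begin{equation}\label{res}
\rho(h):=\prod_i\max(1,|h_i|)\le L,\qquad\|h\cdot\alpha\|\le L/N .
\end{equation}
Let $L_1=(bL)^{b^2}=d^{O(1)}$, and let $c_1$ be a constant integer so large that $2\cdot5^kL_1^3d^{-c_1/2}\le4^{-k}$. We may assume $k>c_1+2b$.
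\begin{enumerate}
\item[(E4)] No non-zero $h\in\Z^d$ with at most $k-c_1$ non-zero entries satisfies both $\rho(h)\le L_1$ and $\|h\cdot\alpha\|\le L_1/N$.
\end{enumerate}
We have $\sum_m\max(1,|m|)^{-2}<5$. Hence at most $\binom d{k-c_1}5^kL_1^2$ vectors have $\rho(h)\le L_1$ and at most $k-c_1$ non-zero entries. Each non-zero one satisfies the last condition with probability at most $2L_1/N$. By (\ref{binom}) and $N\ge\binom dk$, the event (E4) fails with probability at most $4^{-k}$.

Assume (E4), and suppose that there are resonant vectors. By (\ref{res}) each has more than $k-c_1$ non-zero entries. Let $V$ be their span, and let $h^{(1)},\ldots,h^{(s)}$, with $s<b$, be a basis of $V$ consisting of resonant vectors. Choose a set $J$ of $s$ coordinates such that the restriction $h\mapsto h_J$ is injective on $V$.

We claim that the restriction to the complement of $J$ is injective on $V$ too. If not, Cramer's rule gives integers $q_j$ with $|q_j|\le(s-1)!L^{s-1}$ such that $h=\sum_jq_jh^{(j)}$ is non-zero and vanishes outside $J$. By (\ref{res}) its entries are bounded by $s!L^s\le(bL)^b$. Thus $\rho(h)\le L_1$, and also $\|h\cdot\alpha\|\le s!L^s/N\le L_1/N$. This contradicts (E4) and proves the claim.

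So there is a second set $J'$ of $s$ coordinates, disjoint from $J$, such that $h\mapsto h_{J'}$ is injective on $V$. A resonant vector has at least $k-c_1-2b$ non-zero entries outside $J\cup J'$, and each of them contributes a factor at most $1/\pi$ to $w(h)$. By the Cauchy--Schwarz inequality,
\[
\sum_{h\text{ resonant}}w(h)\le\pi^{c_1+2b-k}\sum_{h\in V\cap\Z^d}w(h_J)w(h_{J'})\le\pi^{c_1+2b-k}\Big(\sum_m\omega(m)^2\Big)^s=O(\pi^{-k}),
\]
because $\sum_m\omega(m)^2\le4/3$. Hence (\ref{fourier}) is at most $\eta+1/G+O(\pi^{-k})$. Together with (\ref{reduce}) and (\ref{rem}) this proves part (i).

\subsection*{The lower bound}

As for lattice rules \cite[Chapter 5]{N92}, the lower bound comes from a short linear relation between the coordinates. We may assume that $d$ is large. Put $M=\binom dk$ and $\delta=\pi^{-k}/d$. By (\ref{binom}) there is an even integer $s$ with $k<s\le k+O(1)$ and $\binom ds\ge\pi^kd^2M$. For a set $S$ of $s$ coordinates let
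\[
E_S=\Big\{\Big\|\sum_{i\in S}\alpha_i\Big\|\le\delta/M\Big\},\qquad B_S=\{z\in[0,1)^d:z_i<1/2\text{ for all }i\in S\}.
\]
The events $E_S$ are pairwise independent and have probability $2\delta/M$. The number $X$ of those that occur therefore satisfies $\E X\ge2d$, and Chebyshev's inequality gives
\begin{equation}\label{X}
\Prob(X\le\E X/2)\le2/d .
\end{equation}

Next we study $\mu(\mathbf 1_{B_S})$ given $E_S$, say for $S=\{1,\ldots,s\}$. The vector $u=(\alpha_1,\ldots,\alpha_{s-1})$ is still uniform under this conditioning. Let $\chi=\mathbf 1_{[0,1/2)}$ on $\T$, and put
\[
F(u)=\chi(u_1)\cdots\chi(u_{s-1})\,\chi(-u_1-\cdots-u_{s-1}).
\]
Then $\int F=\sum_m\widehat\chi(m)^s=2^{-s}+\sum_{m\text{ odd}}(\pi\mathrm im)^{-s}$. As $s$ is even, all terms of the last sum have the same sign, so
\begin{equation}\label{bias}
\Big|\int F-\lambda(B_S)\Big|\ge2\pi^{-s}.
\end{equation}
Since $a_n\le M$, on $E_S$ the values $\mathbf 1_{B_S}(x_n)$ and $F(a_nu)$ can differ only if $a_n(u_1+\cdots+u_{s-1})$ is within $\delta$ of $0$ or $1/2$ in $\T$. This has probability at most $4\delta$. Lemma \ref{var} now gives
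\[
\E\left(\Big|\mu(\mathbf 1_{B_S})-\int F\Big|\ \middle|\ E_S\right)\le4\delta+\frac{4s(2+\log N)}{\sqrt N}=O\big(\pi^{-s}d^{-1/4}\log^2d\big).
\]
Here we used that $(2+\log N)/\sqrt N$ is decreasing and $N\ge\pi^{2k}\sqrt d$.

Let $X'$ count the sets $S$ for which $E_S$ occurs and $|\mu(\mathbf 1_{B_S})-\int F|>\pi^{-s}$. Markov's inequality gives first $\E X'=O(d^{-1/5})\,\E X$ and then $\Prob(X'\ge\E X/2)=O(d^{-1/5})$. By (\ref{X}) we have $X>X'$ with probability $1-O(d^{-1/5})$. In that case (\ref{bias}) shows that $D_N^*\ge\pi^{-s}$. As $s\le k+O(1)$, part (ii) follows. \hfill$\square$

\section{Proof of main theorem}

\subsection*{Necessity of the growth rate}

Suppose that $(a_n)$ satisfies (\ref{MC}) with a constant $C\geq1$. Let $C_1$ be the constant of Theorem \ref{kron} for $A=1$, and let $j$ be the least positive integer with $\pi^j\ge2CC_1$. For large $N$ put
\[
d=\left\lceil\sqrt{N\log N}\right\rceil,\qquad k=\left\lfloor\frac{\log(N/d)}{2\log\pi}\right\rfloor-j .
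\]
Then $1\le k\le\log d$ and $\pi^{2k}\sqrt d\le N$. If $a_N\le\binom dk$, Theorem \ref{kron}(ii) would give $D_N^*\ge2C\sqrt{d/N}$ with probability greater than $1/2$, contrary to (\ref{MC}). Hence $a_N>\binom dk\ge(d/k)^k$. Both $\log(N/d)$ and $\log(d/k)$ equal $\frac12(\log N-\log\log N)+O(1)$, and so
\[
\log a_N\ge k\log(d/k)\ge\log\Gamma(N)-O(j\log N).
\]
This proves part (ii). The same argument works if $C$ is replaced by a factor $N^{o(1)}$, such as $O(\sqrt{\log d})$ for the above $d$. Then $j=o(\log N)$, and we get $\log a_N\ge(1-o(1))\log\Gamma(N)$.

\subsection*{Construction of the sequence}

Fix $c>0$. Constants may now depend on $c$. Let $M_1=M_2=1$ and $M_n=\max(1,\lfloor n^{-c-1}\Gamma(n)\rfloor)$ for $n\ge3$. Cut the positive integers into successive intervals $\Omega_1,\Omega_2,\ldots$ with $|\Omega_n|=M_n$. Choose $a_n$ uniformly from $\Omega_n$, independently for different $n$ and independently of $\alpha$. Every outcome $a=(a_n)$ is strictly increasing and satisfies $a_n\le nM_n\le n^{-c}\Gamma(n)$ for large $n$. We show that it is almost surely of Monte Carlo type.

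\medskip
\textit{Step 1: A single interval.} Let $\Delta_n(\alpha)$ be the star discrepancy of the $M_n$ points $\langle m\alpha\rangle$, $m\in\Omega_n$. We claim that
\begin{equation}\label{block}
\E\Delta_n(\alpha)=O\big(\sqrt{d/n}\big)\qquad\text{uniformly in $n$ and $d$.}
\end{equation}
We may assume that $n$ is large and $d\le n$. Put
\[
d'=\max(d,\lceil n^{1/10}\rceil),\qquad k_0=\left\lfloor\frac{\log(n/d)}{2\log\pi}\right\rfloor\le5\log d' .
\]
If $n^{1/10}\le d\le n^{9/10}$, then $d'=d$ and $k_0$ has order $\log n$. The inequality between the arithmetic and geometric means gives
\[
\log\binom{d'}{k_0}\le k_0\log\frac{ed}{k_0}\le\frac{\log(n/d)\log(d/\log n)}{2\log\pi}+O(\log n)\le\log\Gamma(n)+O(\log n).
\]
For the other values of $d$ we have $k_0\log d'\le(\log n)^2/(20\log\pi)+O(\log n)$, which is smaller. So in all cases $\binom{d'}{k_0}\le n^{c_2}\Gamma(n)$ with an absolute constant $c_2>0$.

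Let $j=\lceil20(c_2+c+2)\rceil$. If $k_0\le j$, then $d/n$ is bounded away from zero and (\ref{block}) is trivial. Otherwise (\ref{binom}) gives
\[
\binom{d'}{k_0-j}\le n^{c_2-j/20}\,\Gamma(n)\le M_n .
\]
Apply Theorem \ref{kron}(i) in dimension $d'$ with $A=5$ and $k=k_0-j$. Dropping coordinates does not increase the star discrepancy, so $\E\Delta_n=O(\pi^{-k_0})=O(\sqrt{d/n})$. This proves (\ref{block}).

\medskip
\textit{Step 2: The average over the sequence.} Let $\Phi_{N,d}(a)=\E_\alpha D_N^*$. For fixed $\alpha$ the points $x_n$ are independent, and $|\Prob_a(x_n\in B)-\lambda(B)|\le\Delta_n(\alpha)$ for all $B\in\mathcal B^*$. Lemma \ref{VC} and (\ref{block}) give
\begin{equation}\label{mean}
\E_a\Phi_{N,d}\le O\big(\sqrt{d/N}\big)+\frac1N\sum_{n=1}^N\E\Delta_n=O\big(\sqrt{d/N}\big).
\end{equation}

\textit{Step 3: One sequence for all $N$ and $d$.} We show that for all large $N$ and all $d\le N$
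\begin{equation}\label{conc}
\Prob_a\left(\Phi_{N,d}>\E_a\Phi_{N,d}+25\sqrt{d/N}\right)\le N^{-3}.
\end{equation}
Changing one $a_n$ changes $\Phi_{N,d}$ by at most $1/N$. By Lemma \ref{McD} the probability is at most $e^{-1250d}$, which settles the case $d\ge(\log N)/400$.

Now let $d<(\log N)/400$. Discard the points with $n\le\sqrt N$, and round the coordinates of the others down to multiples of $1/N$. Let $W(a,\alpha)\in[0,1]$ be the star discrepancy of the resulting points, and let $\Psi(a)=\E_\alpha W(a,\alpha)$. The two operations change the star discrepancy by at most $N^{-1/2}$ and $d/N$ respectively. Hence
\begin{equation}\label{round}
|\Psi-\Phi_{N,d}|\le2\sqrt{d/N}.
\end{equation}

Let $\alpha'$ be an independent copy of $\alpha$, and divide $\T^{2d}$ into $N^{2d}$ grid cubes of side $1/N$. For $n>\sqrt N$ and large $N$ we have $\log M_n\ge(\log N)^2/40$, because $32\log\pi<40$. For every cube $R$, Lemma \ref{var} gives
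\[
\E_{\alpha,\alpha'}\left|\Prob_a\big((a_n\alpha,a_n\alpha')\in R\big)-N^{-2d}\right|\le\frac{8d(2+\log M_n)}{\sqrt{M_n}}\le e^{-(\log N)^2/100}.
\]
Given $\alpha$ and $\alpha'$, the cubes containing $(a_n\alpha,a_n\alpha')$ for $\sqrt N<n\le N$ are independent. Compare their joint law with that of independent uniformly chosen cubes. Summing the last bound over $R$ and $n$ shows that the total variation distance between these laws has mean at most
\[
N^{2d+1}e^{-(\log N)^2/100}\le Ne^{-(\log N)^2/200}\le N^{-5}.
\]
Let $\beta\in[0,1]$ be the expected star discrepancy of $N-\lfloor\sqrt N\rfloor$ independent uniform points of the grid $\{0,1/N,\ldots,1-1/N\}^d$. Since $\Psi(a)^2=\E_{\alpha,\alpha'}W(a,\alpha)W(a,\alpha')$, the comparison yields
\[
|\E_a\Psi^2-\beta^2|\le N^{-5},\qquad|\E_a\Psi-\beta|\le N^{-5}.
\]
Thus $\operatorname{Var}\Psi\le3N^{-5}$, and $\Prob_a(\Psi>\E_a\Psi+N^{-1/2})\le3N^{-4}$. With (\ref{round}) this proves (\ref{conc}).

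The bounds (\ref{conc}) are summable over all pairs $d\le N$. By the Borel--Cantelli lemma and (\ref{mean}), almost every $a$ satisfies $\Phi_{N,d}(a)=O(\sqrt{d/N})$ for all $d\le N$ and all $N\ge N_0(a)$. In the remaining cases, $d>N$ or $N<N_0(a)$, we have $\Phi_{N,d}(a)\le1\le\sqrt{N_0(a)}\sqrt{d/N}$. So almost every $a$ is of Monte Carlo type, and part (i) is proved. \hfill$\square$

\end{document}
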